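# On the effective dimension of rapidly mixing Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a $[0,1]$-valued function of the final state of a time-varying Markov chain with $d$ steps, $N$ states and mixing time at most a fixed integer $\tau$. Its truncation dimension $d_t$ depends on the simulator, that is, on the rule that computes each state from the previous state and a fresh random number. I show that some simulator makes the product of $d_t$ and the variance $O(N^{1-1/\tau})$. I construct chains for which this product is $\Omega(\min(d,N^\alpha))$ under every simulator. Here $\alpha=1/2$ if $\tau=2$, and $\alpha$ is any number below $1-1/(\tau-4)$ if $\tau\ge7$. When $N^\alpha\ge d$, a class of multilevel Monte Carlo methods therefore gains at most a constant factor over standard Monte Carlo on these chains, whichever simulator is used.

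## 1 Introduction

A stochastic model can be simulated in many ways. The choice does not affect the variance of standard Monte Carlo, but it matters for quasi-Monte Carlo and for the multilevel Monte Carlo method (MLMC) of Giles (2008). These methods work best when a few random numbers nearly determine the output. Caflisch, Morokoff and Owen (1997) and Owen (2003) measure this property by the truncation dimension. A common way to lower it is to rewrite the simulation without changing the model (e.g. Wang and Sloan 2011).

Kahalé (2021) estimates $E(g(X_d))$ for a time-varying Markov chain $X_{j+1}=g_j(X_j,Y_j)$ driven by independent uniform variables $Y_j$. His MLMC estimator reaches variance $\epsilon^2$ at cost $O(d+\ln(d)\,d_t\operatorname{Var}(g(X_d))\,\epsilon^{-2})$, where $d_t$ is the truncation dimension. He proves a nearly matching lower bound for a class of MLMC estimators. He also bounds $d_t\operatorname{Var}(g(X_d))$ by a constant under his Assumption A2, which requires trajectories driven by the same $Y_j$'s to produce close outputs. Related conditions appear in Glynn and Rhee (2014) and Kahalé (2022).

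Assumption A2 is a property of the maps $g_j$, which I call the simulator. In contrast, the randomized dimension reduction method of Kahalé (2020) needs only a mixing condition on the transition probabilities. This paper asks how far the constant bound on $d_t\operatorname{Var}(g(X_d))$ extends to rapidly mixing chains when the simulator may be chosen freely.

Let $\Delta(N,\tau,d)$ be the worst value of $d_t\operatorname{Var}(g(X_d))$ under the best simulator, over chains with $N\ge2$ states and mixing time at most $\tau$, and over functions $g$ with values in $[0,1]$. For fixed $\tau$, Sections 3, 4 and 5 show, respectively, that

$$
\begin{aligned}
\Delta(N,\tau,d)&=O(\min(d,N^{1-1/\tau}))&&\text{if }\tau\ge1,\\
\Delta(N,\tau,d)&=\Omega(\min(d,N^{1/2}))&&\text{if }\tau\ge2,\\
\Delta(N,\tau,d)&=\Omega(\min(d,N^{\alpha}))&&\text{if }\tau\ge7\text{ and }\alpha<1-\tfrac1{\tau-4}.
\end{aligned}
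$$

Thus a bound independent of $N$ and $d$ exists only for $\tau=1$. The exponent of $N$ is exactly $1/2$ for $\tau=2$, and is $1-1/\tau+O(1/\tau^2)$ as $\tau$ grows. I do not determine it exactly for $\tau\ge3$. The lower bounds concern simulators of the above form, which advance one step at a time and remember only the current state. Section 6 gives the consequences for MLMC.

It is known that coupling can be slower than mixing. Burdzy and Kendall (2000) and Kumar and Ramesh (2001) give chains for which every Markovian coupling of two copies is inefficient. The example of Section 4 is a finite relative of a finite-field example of Tsirelson in the theory of filtrations (see Ceillier and Leuridan 2014). The main result, in Section 5, cannot be obtained from lower bounds on such couplings. Indeed, for even $\tau$, its walk admits a Markovian coupling of two copies that meets in $N^{1/2+o(1)}$ steps. The proof uses the fact that a simulator couples all states at once.

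Several ingredients come from other areas. Section 3 uses the shared rejection sampler of Kleinberg and Tardos (2002) and Holenstein (2007). Letting a hash value decide when random bits are drawn is adapted from non-malleable cryptography (Dolev, Dwork and Naor 2000; Pass 2004; Chattopadhyay, Goyal and Li 2016). Lemma 5.3 is in the spirit of the entropy accumulation on expanders of Doron, Moshkovitz, Oh and Zuckerman (2023). Lemma 5.4 uses the container argument of Kleitman and Winston (1982).

## 2 Preliminaries

### 2.1 Simulators and mixing time

Let $(X_j:0\le j\le d)$ be a Markov chain on a finite set $F$, with deterministic initial state and transition matrices $P_0,\dots,P_{d-1}$. The *Dobrushin coefficient* of a stochastic matrix is the largest total variation distance between two of its rows. It is submultiplicative and at most 1. The chain has *mixing time at most* $\tau$ if $P_j\cdots P_{j+\tau-1}$ has coefficient at most $1/2$ for $0\le j\le d-\tau$.

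Let $Y_0,\dots,Y_{d-1}$ be independent and uniform on $[0,1]$. A *simulator* is a sequence of measurable maps $g_j:F\times[0,1]\to F$ such that $g_j(x,Y_j)$ has law $P_j(x,\cdot)$ for all $j$ and $x$. A *walker* is a trajectory obtained by applying the maps $g_j(\cdot,Y_j)$ from some time and state onwards. All walkers use the same $Y_j$'s, so two walkers that meet stay together.

Each example below is described by a sequence of steps that is infinite to the left. The chain consists of the last $d$ steps and starts at any state. The state set may vary with time. If it always has at most $N$ elements, it can be embedded in a fixed $N$-element set, each unused state copying the row of a used one.

### 2.2 The truncation dimension

Fix a simulator and a function $g:F\to[0,1]$ with $\operatorname{Var}(g(X_d))>0$. Set $U_i=Y_{d-i}$ and write $g(X_d)=f(U)$, where $U=(U_1,\dots,U_d)$. If $f=\sum_S f_S$ is the ANOVA decomposition, the truncation dimension of Owen (2003) is

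$$
d_t=\frac{\sum_{S\ne\emptyset}\max(S)\operatorname{Var}(f_S(U))}{\operatorname{Var}(f(U))}.
$$

The sequence $D(i)=E(\operatorname{Var}(f(U)\mid U_1,\dots,U_i))$ is nonincreasing. By Kahalé (2021, Section 2.1),

$$
d_t\operatorname{Var}(g(X_d))=\sum_{i=0}^{d-1}D(i).\tag{1}
$$

Let $X'$ be the walker that starts at time $d-i$ from an independent copy of $X_{d-i}$. Given $U_1,\dots,U_i$, the variables $g(X_d)$ and $g(X'_d)$ are independent and have the same law. Hence

$$
D(i)=\tfrac12E\big((g(X_d)-g(X'_d))^2\big).\tag{2}
$$

Define

$$
\Delta(N,\tau,d)=\sup\ \inf\ d_t\operatorname{Var}(g(X_d)).
$$

The infimum is over simulators. The supremum is over $g$ and over $d$-step chains with at most $N$ states and mixing time at most $\tau$.

### 2.3 Reminder on MLMC

Cost is measured by the expected number of evaluations of $g$ and the $g_j$'s. Three known results are used in Section 6.

1. There is an unbiased MLMC estimator with variance at most $\epsilon^2$ and cost $O(d+\ln(d)\,d_t\operatorname{Var}(g(X_d))\,\epsilon^{-2})$ (Kahalé 2021, Theorem 3.1 and Remark 5.1).

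2. Let $0=m_0<\dots<m_L=d$. Let $\phi_l$ be a square-integrable function of $U_1,\dots,U_{m_l}$, with $\phi_0=0$ and $\phi_L=f(U)$. Suppose that a copy of $\phi_l-\phi_{l-1}$ costs at least $\hat c\,m_l$, where $\hat c>0$ is fixed. Call *truncation estimator* a sum over $l$ of independent averages of independent copies of $\phi_l-\phi_{l-1}$. Its cost times its variance is at least $\hat c\,d_t\operatorname{Var}(g(X_d))$ (Kahalé 2021, Theorem 4.1).

3. Suppose that $\operatorname{Var}(E(g(X_d)\mid X_{d-i}))\le c'(i+1)^\gamma$ for all $i$, with constants $c'$ and $\gamma<-1$. Then randomized dimension reduction is unbiased and reaches variance $\epsilon^2$ at cost $O(d+\epsilon^{-2})$ (Kahalé 2020, Section 4).

## 3 The upper bound

Suppose that the chain has at most $N$ states and mixing time at most $\tau$. Let $\pi_j$ be the law of $X_j$, and set $\lambda=24N^{1-1/\tau}$. Lemma 3.1 finds, in every window of $\tau$ steps, a step whose transition probabilities are often not much larger than the marginal ones.

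**Lemma 3.1.** *For $0\le j\le d-\tau$, there is $t\in\{j,\dots,j+\tau-1\}$ such that*

$$
\Pr\big(P_t(X_t,X_{t+1})\le\lambda\,\pi_{t+1}(X_{t+1})\big)\ge\frac1{6\tau}.
$$

*Proof.* Let $R=P_j\cdots P_{j+\tau-1}$. Each row of $R$ is within distance $1/2$ of $\pi_{j+\tau}$. For $A=\{z:R(x,z)>4\pi_{j+\tau}(z)\}$, this gives $\frac34R(x,A)\le\frac12$. So $R(X_j,X_{j+\tau})\le4\pi_{j+\tau}(X_{j+\tau})$ with probability at least $1/3$. The probability of a path is at most the corresponding entry of $R$. Hence, on this event,

$$
\prod_{t=j}^{j+\tau-1}\frac{P_t(X_t,X_{t+1})}{\pi_{t+1}(X_{t+1})}\le4Z^\tau,\qquad\text{where }Z=\prod_{t=j+1}^{j+\tau-1}\pi_t(X_t)^{-1/\tau}.
$$

As $E(1/\pi_t(X_t))\le N$, Hölder's inequality gives $E(Z)\le N^{1-1/\tau}$. Thus $Z\le6N^{1-1/\tau}$ with probability at least $5/6$. Both events hold with probability at least $1/6$, and then one of the $\tau$ ratios is at most $\lambda$. ∎

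Theorem 3.1 couples the states strongly at such steps and lets them move independently at the others.

**Theorem 3.1.** *There is an absolute constant $C$ such that every chain with at most $N$ states and mixing time at most $\tau$ has a simulator for which, for every $g:F\to[0,1]$,*

$$
d_t\operatorname{Var}(g(X_d))\le\min\big(d,\ C\tau^3\ln(2\tau)N^{1-1/\tau}\big).
$$

*Proof.* The bound $d$ follows from (1). Let $K=\lceil\log_2(24\tau)\rceil$, and cut time into intervals of $L=(K+1)\tau$ steps. Among the last $\tau$ steps of each complete interval, select a step $t$ given by Lemma 3.1.

At an unselected step, use the digits of the random number to draw the successors of all states independently. At a selected step $t$, use them to generate independent pairs $(z_l,w_l)$, $l\ge1$, uniform on $F\times[0,1]$. Send $x$ to the first $z_l$ with $w_l<P_t(x,z_l)$. This defines a simulator.

Two states $x,y$ merge at step $t$ if the first pair accepted by either is accepted by both. This has probability at least $O(x,y)/2$, where

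$$
O(x,y)=\sum_z\min(P_t(x,z),P_t(y,z)).
$$

Consider two walkers at the start of an interval. Up to time $t$, they agree with two independent copies of the chain until they meet. The laws of these copies at time $t$ are within $2^{-K}\le1/(24\tau)$ of $\pi_t$. Let $\omega$ be the pointwise minimum of these two laws and $\pi_t$. Its mass is at least $1-1/(12\tau)$. The walkers meet by time $t+1$ with probability at least $\frac12\sum_{x,y}\omega(x)\omega(y)O(x,y)$.

Set $G(z,u)=\omega(\{x:P_t(x,z)>u\})$. By the Cauchy–Schwarz inequality and Lemma 3.1,

$$
\begin{aligned}
\sum_{x,y}\omega(x)\omega(y)O(x,y)
&\ge\sum_z\int_0^{\lambda\pi_{t+1}(z)}G(z,u)^2\,du\\
&\ge\frac1\lambda\Big(\sum_{x,z}\omega(x)\min\big(P_t(x,z),\lambda\pi_{t+1}(z)\big)\Big)^2\\
&\ge\frac1\lambda\Big(\frac1{6\tau}-\frac1{12\tau}\Big)^2.
\end{aligned}
$$

So any two walkers meet in each complete interval with probability at least $\beta=1/(288\tau^2\lambda)$. The last $i$ steps contain at least $\lfloor i/L\rfloor-1$ complete intervals. By (1) and (2),

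$$
d_t\operatorname{Var}(g(X_d))\le\frac12\sum_{i\ge0}(1-\beta)^{(\lfloor i/L\rfloor-1)^+}\le\frac L\beta.\qquad∎
$$

## 4 Chains that mix in two steps

### 4.1 A closing sequence

To bound (2) from below, walkers that have not met must produce different outputs. This subsection describes final steps that ensure this without slowing down mixing.

Identify $\{0,1\}^s$ with the field $\mathbb F_{2^s}$. Cut a bit string $z$ into $s$-bit pieces $z_0,z_1,\dots$, padding the last one with zeros. For a *key* $c\in\mathbb F_{2^s}$, set

$$
h_c(z)=\sum_{j\ge0}z_jc^j.
$$

If $z\ne z'$ both have $\ell$ bits, then $h_c(z)=h_c(z')$ for at most $\lceil\ell/s\rceil-1$ keys.

A *step of level $s$* maps a string $z$ to $(e,c,h_c(z))$, where $e\in\{0,1\}^{s-1}$ and $c\in\{0,1\}^s$ are independent and uniform. For $s\ge5$, the *closing sequence of level $s$* consists of steps of levels $s,s-1,\dots,4$. Its output has 11 bits. Let $g$ be $2^{-11}$ times the integer that these bits represent. By (2), a chain that ends in this way satisfies

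$$
D(i)\ge2^{-23}\Pr(X_d\ne X'_d).\tag{3}
$$

**Lemma 4.1.** *The output of any two consecutive steps of the closing sequence is uniform, whatever their input. If the input strings of the closing sequence of level $s$ have $\ell\le2^{s-3}$ bits, then, under any simulator, two walkers that are distinct at some time of the sequence meet with probability at most $1/2$.*

*Proof.* The string $e$ drawn at one step is the piece $z_0$ at the next step. It is independent of the other pieces and is added to the hash value. This proves the first claim.

Two distinct strings merge only if they receive the same key and have the same hash value under it. The key of each walker is uniform given the past. So they merge at the first step with probability at most $\ell2^{-s}\le1/8$. At a later step, of level $s'$, the input has $3s'+2\le4s'$ bits, and the probability is at most $3\cdot2^{-s'}$. These last bounds sum to at most $3/8$. ∎

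### 4.2 The affine plane example

Theorem 4.1 shows that Theorem 3.1 is optimal up to a constant when $\tau=2$.

**Theorem 4.1.** *For $N\ge2$ and $d\ge1$, we have $\Delta(N,2,d)\ge2^{-30}\min(d,\sqrt N)$.*

*Proof.* If $N<2^{32}$, a sequence of independent fair bits suffices, since $d_t\ge1$. Otherwise, let $s\ge8$ be the largest integer with $2^{4s}\le N$, and set $q=2^{2s}>\sqrt N/4$.

An *ordinary step* maps $(x_0,x_1)\in\mathbb F_q^2$ to $(c,x_0+x_1c)$, with $c$ uniform on $\mathbb F_q$. The ordinary steps are followed by one *linking step*, which maps $(x_0,x_1)$ to $(e,c,x_0+x_1c)$. Here $e$ is a uniform $s$-bit string, and $c$ is independent and uniform on a fixed set of $2^s$ field elements, coded by $s$ bits. The closing sequence of level $s$ comes last. States have at most $4s\le2^{s-3}$ bits.

After an ordinary step with key $c$ and an ordinary or linking step with key $c'$, the last coordinate is $c(1+c'x_1)+c'x_0$. Given the other coordinates, it is uniform unless $c'x_1=1$. So these two steps have Dobrushin coefficient at most $2\cdot2^{-s}$. Every later pair of steps has a uniform output, as in Lemma 4.1. Hence the mixing time is at most 2.

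Fix a simulator and let $0\le i\le\min(d-1,q/8)$. The independent states $X_{d-i}$ and $X'_{d-i}$ each contain at least four uniform bits. They are therefore equal with probability at most $1/16$. Distinct walkers merge with probability at most $1/q$ at an ordinary step, $2^{-s}$ at the linking step, and $1/2$ in the closing sequence. Thus

$$
\Pr(X_d=X'_d)\le\tfrac1{16}+\tfrac18+\tfrac1{16}+\tfrac12=\tfrac34.
$$

By (3), $D(i)\ge2^{-25}$ for at least $\min(d,q/8)$ values of $i$. Now apply (1). ∎

## 5 The lower bound

Theorem 5.1 matches the exponent in Theorem 3.1, up to replacing $\tau$ by $\tau-4$.

**Theorem 5.1.** *Let $\tau\ge7$ and $\alpha<1-1/(\tau-4)$. There is $c_0>0$, depending only on $\tau$ and $\alpha$, such that $\Delta(N,\tau,d)\ge c_0\min(d,N^\alpha)$ for $N\ge2$ and $d\ge1$.*

The chain is a random walk on an expander. Expansion shows that, over a short horizon, the pairs of states that are likely to meet form a sparse set. The timing of the random bits then prevents a pair of walkers from staying in such sets.

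### 5.1 The chain

By Theorem 4.1, we may assume that $\alpha>1/2$. Let $k=\tau-4$. Fix $\eta>0$ with $k\alpha<k-1-4\eta$, and set $J=\lceil1/\eta\rceil+2$. Note that $\eta<1/8$ may be assumed, by decreasing it before defining $J$.

The chain depends on an integer $m$, taken sufficiently large. All $o(\cdot)$ terms refer to $m\to\infty$ with $k$ and $\eta$ fixed. They are uniform over simulators, starting states and the sets that appear below.

**Moves.** Let

$$
q=2^m,\qquad \ell=km-\lceil\sqrt m\,\rceil,\qquad V=\mathbb F_2^\ell,\qquad n=|V|=q^{k-o(1)}.
$$

For $c\in\mathbb F_q$, let $\xi(c)\in V$ consist of the first $\ell$ bits of $(c,c^3,\dots,c^{2k-1})$. The map $\xi$ is injective. A *move* takes $x\in V$ to $x+\xi(c)$, where the *label* $c$ is uniform on $\mathbb F_q$. Let $P$ be its transition matrix, whose entries are $0$ or $1/q$.

Weil's bound states that $|\sum_c\chi(p(c))|\le(\deg p-1)\sqrt q$ for a nontrivial additive character $\chi$ of $\mathbb F_q$ and a polynomial $p$ of degree coprime to $q$ (Lidl and Niederreiter 1997, Theorem 5.38). The matrix $P$ is symmetric, and each of its nontrivial eigenvalues is $1/q$ times such a sum, with $p$ of odd degree at most $2k-1$. These eigenvalues are thus at most $2k/\sqrt q$ in absolute value.

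Write $\|\cdot\|$ for the Euclidean norm. For a nonnegative vector $\nu$ on $V$ of mass at most 1, it follows that

$$
q\|\nu P\|^2\le4k^2\|\nu\|^2+q/n.\tag{4}
$$

The eigenvalue bound also gives

$$
\sum_v\Big|P^k(x,v)-\frac1n\Big|\le\sqrt n\Big(\frac{2k}{\sqrt q}\Big)^k=o(1),
\qquad
\frac1{2n}\le P^t(x,v)\le\frac2n\quad\text{for }t>2k.\tag{5}
$$

**Slow moves.** A *plain move* takes one time-step. A *slow move* draws the $m$ bits of its label in five time-steps. Its intermediate states consist of $x$ and the bits drawn so far. Set

$$
s_1=\lceil2\log_2m\rceil,\qquad s_2=\lceil2\log_2s_1\rceil,\qquad s_3=\lceil2\log_2s_2\rceil,\qquad b=\lfloor\sqrt m\rfloor.
$$

- Let $z^{(0)}=x$. For $i=1,2,3$, step $i$ draws a key $c_i$ of $s_i$ bits. Put $z^{(i)}=(c_i,h_{c_i}(z^{(i-1)}))$. The integer $a$ with binary expansion $z^{(3)}$ is the *type* of the walker in this move.
- Step 4 draws $b(J+2)^a$ bits.
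- Step 5 draws the remaining bits and jumps to $x+\xi(c)$, where $c$ is the concatenation of the five strings.

As $a<4s_2^4=o(\log m)$, the first four steps draw $o(m)$ bits in total. Every label has probability $2^{-m}$, so a slow move also has transition matrix $P$.

**The whole chain.** A *period* is one slow move followed by $k$ plain moves. The chain consists of periods followed by the closing sequence of level $s_1$. Lemma 4.1 applies because $\ell\le2^{s_1-3}$. The largest number of states at one time is $q^{k+o(1)}$.

A period has $k+5$ steps. A window of $k+4$ steps within the periods either contains all the plain moves of one period, or contains a complete slow move and $k-1$ plain moves. In both cases it contains $k$ consecutive complete moves. A window that meets the closing sequence contains either two of its steps or the last $k$ plain moves. By (5) and Lemma 4.1, the mixing time is at most $k+4=\tau$.

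Finally, set

$$
\delta=\frac km+\frac2{s_1}+\frac2{s_2}=o(1),\qquad r=8\Big\lceil\frac m{\log_2(1/\delta)}\Big\rceil=o(m).
$$

A *block* consists of $r$ periods. Since $\delta\ge1/m$, we have

$$
2^r=q^{o(1)},\qquad\delta^{r/2}\le q^{-4},\qquad2^{-br/8}\le q^{-k}\le1/n.\tag{6}
$$

A simulator is fixed for the rest of this section.

### 5.2 Short horizons

Lemma 5.1 limits how fast a simulator can concentrate a distribution. For a map $\Phi:V\to V$, let $\Phi\nu$ be the image of $\nu$ under $\Phi$.

**Lemma 5.1.**

*(a) Let $\nu\ge0$ have mass at most 1, and let $0<\theta\le1$. If a random vector $\nu'$ satisfies $0\le\nu'\le\theta q\,\nu P$ and $E(\nu')\le\nu P$ coordinatewise, then*

$$
E\|\nu'\|^2\le\theta\,(4k^2\|\nu\|^2+q/n).
$$

*(b) Let $\Phi$ be the random map that the simulator performs over $t$ consecutive moves. For any probability vector $\nu$,*

$$
E\|\Phi\nu\|^2\le(4k^2)^t(\|\nu\|^2+tq/n).
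$$

*Proof.* In (a), $E\|\nu'\|^2\le\theta q\sum_v(\nu P)(v)E(\nu'(v))\le\theta q\|\nu P\|^2$, and (4) applies.

For a single move, $E(\Phi\nu)=\nu P$, and almost surely

$$
(\Phi\nu)(v)\le\sum_{x:P(x,v)>0}\nu(x)=q(\nu P)(v).
$$

The maps of different moves are independent, so (b) follows from (a) by induction. ∎

When $t=O(r)$, the factor $(4k^2)^t$ is $q^{o(1)}$.

### 5.3 Leading walkers

A walker *leads* a group of walkers in a block if, in at least $r/4$ of its periods, its type exceeds the types of all members of the group. Lemma 5.2 shows that distinct walkers rarely keep equal types.

**Lemma 5.2.** *The probability that two walkers are distinct at the end of a block and that neither leads the other is at most $1/q$.*

*Proof.* Consider a slow move that the walkers start from distinct states. If their strings $z^{(i-1)}$ differ, their strings $z^{(i)}$ are equal only if they draw the same key and have the same hash value under it. Given the past, this has probability at most $2^{-s_i}$ times the length of $z^{(i-1)}$. Summing over $i=1,2,3$, the types are equal with conditional probability at most $\delta$.

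On the event in the statement, this happens in more than $r/2$ periods. By (6), its probability is at most $2^r\delta^{r/2}\le1/q$. ∎

Lemma 5.3 shows that a leader remains spread out even when the paths of the group are known.

**Lemma 5.3.** *Let a walker $Z$ and a group of at most $J$ walkers start a block at given states. Let $B\subseteq V$ be determined by the paths of the group during the block. Then*

$$
\Pr(Z\text{ leads the group and ends in }B)\le q^{o(1)}\sqrt{\frac{qE|B|}n}+\frac1q.
$$

*Proof.* Consider a move, and fix the states of the group at its start. Let $\omega$ be the tuple of labels of the group. Let $p_y(c\mid\omega)$ be the conditional probability, given $\omega$, that a walker starting at $y$ takes label $c$. Call a slow move *free* if $p_y(c\mid\omega)\le2^{-b}$ for the realized state $y$ and label $c$ of $Z$ and the realized $\omega$.

*A larger type usually gives a free move.* Let $c_i$ and $\omega_i$ be the bits drawn at step $i$ of a slow move by $Z$ and by the group. Given the states of the group, $\omega_i$ is independent of the past of $Z$. Hence

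$$
p_y(c\mid\omega)=\prod_{i=1}^5\Pr(c_i\mid c_1,\dots,c_{i-1},\omega_1,\dots,\omega_i),
$$

which is at most its fourth factor.

Condition on the first three steps, and suppose that the type of $Z$ exceeds all the others. Let $l$ be the length of $c_4$, and $l'$ the total length of $\omega_4$. Then $l$ is at least $J+2$ times the length drawn by any member of the group, so $l\ge l'+2b$. For each value of $\omega_4$, at most $2^b$ values of $c_4$ have conditional probability above $2^{-b}$. In total there are at most $2^{l'+b}$ such values. As $c_4$ is uniform, the move fails to be free with probability at most $2^{l'+b-l}\le2^{-b}$.

Consequently, the probability that $Z$ leads and fewer than $r/8$ moves are free is at most $2^r2^{-br/8}\le1/q$, by (6).

*Free moves spread $Z$ out.* Fix a set $I$ of $r/8$ slow moves of the block. Let $\mathcal G_t$ be generated by the labels of the group in the first $t$ moves. Set

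$$
\nu_t(v)=\Pr(Z\text{ is at }v\text{ after move }t,\text{ and the moves of }I\text{ up to }t\text{ are free}\mid\mathcal G_t).
$$

Let $\theta_t=2^{-b}$ for $t\in I$, and $\theta_t=1$ otherwise. Given $\mathcal G_{t-1}$, the labels $\omega$ of the group at move $t$ are independent of the past of $Z$. Therefore

$$
\nu_t(v)=\sum_{y,c:\ y+\xi(c)=v}\nu_{t-1}(y)\,p_y(c\mid\omega)\,\mathbf 1\{p_y(c\mid\omega)\le\theta_t\}.
$$

It follows that $\nu_t\le\theta_tq\,\nu_{t-1}P$. As the average of $p_y(c\mid\omega)$ over $\omega$ is $1/q$, we also have $E(\nu_t\mid\mathcal G_{t-1})\le\nu_{t-1}P$.

Apply Lemma 5.1(a) to each of the $M=r(k+1)$ moves of the block. Since $\|\nu_0\|=1$, (6) gives

$$
E\|\nu_M\|^2\le(4k^2)^M\big(2^{-br/8}+Mq/n\big)\le q^{1+o(1)}/n.
$$

The probability that all moves of $I$ are free and $Z$ ends in $B$ equals $E(\nu_M(B))$. By the Cauchy–Schwarz inequality, this is at most $(E\|\nu_M\|^2\,E|B|)^{1/2}$. Summing over the at most $2^r=q^{o(1)}$ sets $I$ completes the proof. ∎

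### 5.4 Sparse sets of pairs

Let $n_0=nq^{-1-\eta}$. Call $H\subseteq V^2$ *sparse* if it is symmetric, avoids the diagonal, and satisfies

$$
|H\cap(A\times B)|\le q^{-\eta}|A||B|\qquad\text{whenever }|A|,|B|\ge n_0.
$$

A *stage* consists of two consecutive blocks. Lemma 5.4 shows that no simulator can direct a pair of walkers into a sparse set.

**Lemma 5.4.** *Let $H$ be sparse. Two walkers that start a stage at any given states end it in $H$ with probability at most $q^{-\eta/(5J)}$.*

*Proof.* Denote the walkers by $Z$ and $Z'$.

*The first block.* Let $\rho$ be the joint law of the walkers after the first block, and set

$$
H_1=\{(x,y):x\ne y,\ \rho(x,y)>q^{1+\eta/2}/n^2\}.
$$

Then $|H_1|\le n^2q^{-1-\eta/2}$. Apply Lemma 5.3 with either walker as the leader. Take for $B$ the section of $H_1$ at the final state of the other walker. By (5), $E|B|\le2|H_1|/n$. Together with Lemma 5.2, this gives

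$$
\rho(H_1)\le q^{-\eta/4+o(1)}.\tag{7}
$$

*The second block.* Let $\Phi$ be the random map of this block. Fix $y\in V$, a set $I$ of $r/4$ periods, and a probability vector $\nu$ whose entries are at most $3q^{1+\eta/2}/n$. Let $S$ be the random set of $x\in V$ such that $(\Phi(x),\Phi(y))\in H$ and, in every period of $I$, the walker from $y$ has a larger type than the walker from $x$. I claim that

$$
E(\nu(S))\le q^{-\eta/(4J)+o(1)}.\tag{8}
$$

Draw $x_1,\dots,x_J$ from $\nu$, independently of each other and of the $Y_j$'s. By Jensen's inequality,

$$
E(\nu(S))^J\le\Pr(x_1,\dots,x_J\in S).\tag{9}
$$

Write $H_u=\{v:(u,v)\in H\}$. Set $B_0=V$ and $B_j=B_{j-1}\cap H_{\Phi(x_j)}$. On the event in (9), the walker from $y$ leads the group started at $x_1,\dots,x_J$, and it ends in $B_J$.

Condition on $x_1,\dots,x_J$ and apply Lemma 5.3, with $B=B_J$ if $|B_J|<n_0$ and $B=\emptyset$ otherwise. The part of the event on which $|B_J|<n_0$ then has probability at most $q^{-\eta/2+o(1)}$.

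It remains to bound $\Pr(|B_J|\ge n_0)$. For $|B|\ge n_0$, let

$$
A(B)=\{u:|H_u\cap B|>q^{-\eta}|B|\}.
$$

Sparsity implies $|A(B)|<n_0$. Suppose that $|B_J|\ge n_0$. Since $nq^{-J\eta}<n_0$, there is $j$ with $\Phi(x_j)\in A(B_{j-1})$. Given $\Phi$ and $x_1,\dots,x_{j-1}$, the point $\Phi(x_j)$ has law $\Phi\nu$. As $\|\nu\|^2\le3q^{1+\eta/2}/n$, Lemma 5.1(b) gives

$$
\Pr(|B_J|\ge n_0)\le J\sqrt{n_0\,E\|\Phi\nu\|^2}\le q^{-\eta/4+o(1)}.
$$

With (9), this proves (8).

*Conclusion.* Given that $Z'$ is at $y$ after the first block, restrict the conditional law of $Z$ to the points $x\ne y$ with $(x,y)\notin H_1$. By (5), its entries are at most $2q^{1+\eta/2}/n$. Adding a constant at most $1/n$ to every entry turns it into a vector $\nu$ as above.

Sum (8) over the at most $2^r$ sets $I$, and average over $y$. This bounds by $q^{-\eta/(4J)+o(1)}$ the probability that the pair avoids $H_1$ after the first block, that $Z'$ leads $Z$ in the second block, and that the pair ends in $H$. As $H$ is symmetric, the same bound holds with $Z$ and $Z'$ exchanged. Adding (7), and the bound of Lemma 5.2 for the second block, gives a total of at most $q^{-\eta/(4J)+o(1)}\le q^{-\eta/(5J)}$. ∎

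### 5.5 The meeting time

Proposition 5.1 passes from short horizons to long ones.

**Proposition 5.1.** *Let two walkers start a stage at independent uniform points of $V$. Over any sequence of at most $nq^{-1-4\eta}$ stages, they meet with probability $o(1)$.*

*Proof.* Let $K=\lceil5Jk/\eta\rceil$. Let $\sigma$ be the first $j\ge0$ such that the walkers coincide after $j$ stages.

Two walkers started independently from laws $\nu$ and $\nu'$ coincide after a random map $\Phi$ with probability

$$
E\langle\Phi\nu,\Phi\nu'\rangle\le\sqrt{E\|\Phi\nu\|^2\,E\|\Phi\nu'\|^2}.\tag{10}
$$

By Lemma 5.1(b), it follows that $\Pr(\sigma\le K)\le q^{1+o(1)}/n$.

Now fix $j>K$. For $j-K\le i<j$, let $w_i(u,v)$ be the probability that walkers located at $u$ and $v$ after stage $i$ coincide after stage $j$. Suppose that $|A|,|B|\ge n_0$, and apply (10) to the uniform laws on $A$ and $B$. By Lemma 5.1(b), the average of $w_i$ over $A\times B$ is at most $q^{1+\eta+o(1)}/n$. Markov's inequality then shows that

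$$
H^{(i)}=\{(u,v):u\ne v,\ w_i(u,v)>q^{1+3\eta}/n\}
$$

is sparse.

By Lemma 5.4 and the Markov property, the pair lies in $H^{(i)}$ after stage $i$ for all $K$ values of $i$ with probability at most $q^{-K\eta/(5J)}\le1/n$. For each $i$, the probability that the pair is distinct and outside $H^{(i)}$ after stage $i$, and coincides after stage $j$, is at most $q^{1+3\eta}/n$. Hence

$$
\Pr(\sigma=j)\le\frac{1+Kq^{1+3\eta}}n.
$$

Summing over $j\le nq^{-1-4\eta}$ gives $o(1)$. ∎

*Proof of Theorem 5.1.* Theorem 4.1 covers bounded $N$ and the case $d\le\sqrt N$. So let $N$ be large and $d>\sqrt N$. Take the largest $m$ for which the chain has at most $N$ states. Then $N=q^{k+o(1)}$, and the choice of $\eta$ gives $nq^{-1-4\eta}\ge N^\alpha$.

Let $T=\min(d/2,N^\alpha)$. Let $i\le T$ be the largest integer such that the last $i$ steps consist of complete stages and the closing sequence. A stage and the closing sequence each have $O(m)$ steps, so $i\ge T/2$.

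Since $d-i\ge d/2$, (5) shows that the law of $(X_{d-i},X'_{d-i})$ is at most four times the uniform law on $V^2$. By Proposition 5.1, the two walkers meet before the closing sequence with probability $o(1)$. Lemma 4.1 then gives $\Pr(X_d\ne X'_d)\ge1/4$. By (1), (3) and the monotonicity of $D$,

$$
d_t\operatorname{Var}(g(X_d))\ge iD(i)\ge2^{-27}\min(d,N^\alpha).
$$

The simulator was arbitrary, so the theorem follows. ∎

## 6 Multilevel Monte Carlo

Corollary 6.1 shows that, for chains with bounded mixing time, the threshold at which the choice of simulator can stop helping lies at about $d$ states.

**Corollary 6.1.** *Let $g$ take values in $[0,1]$, and measure cost as in Section 2.3.*

*(a) Fix $\tau$. A chain with $O(d)$ states and mixing time at most $\tau$ has a simulator for which MLMC reaches variance $\epsilon^2$ at cost $O(d+d^{1-1/\tau}\ln(d)\,\epsilon^{-2})$.*

*(b) Fix $\beta>1$. There is $\tau$ such that, for every $d\ge2$, some chain with at most $\lceil d^\beta\rceil$ states and mixing time at most $\tau$, and some $g$, have the following property. Under every simulator, every truncation estimator with variance at most $\epsilon^2$ has cost $\Omega(d\epsilon^{-2})$, whereas randomized dimension reduction reaches this variance at cost $O(d+\epsilon^{-2})$.*

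*Proof.* Part (a) follows from Theorem 3.1 and the first result of Section 2.3.

For (b), choose $\tau\ge7$ with $1/\beta<1-1/(\tau-4)$. Apply Theorem 5.1 with $\alpha=1/\beta$, and then the second result of Section 2.3. The third result applies because the mixing condition gives $\operatorname{Var}(E(g(X_d)\mid X_{d-i}))\le4^{-\lfloor i/\tau\rfloor}$. ∎

Part (a) counts evaluations of the $g_j$'s. Building the simulator of Theorem 3.1 requires the transition matrices, and I make no claim about its arithmetic cost.

### 6.1 Couplings of two copies

In a *Markovian coupling*, the joint law of the next states of two copies may depend on the time and on both current states, provided each marginal is correct. Proposition 6.1 shows that such a coupling can be almost quadratically faster than every simulator.

**Proposition 6.1.** *Let $\tau\ge8$ be even. Consider the chain of Section 5.1 with its periods repeated indefinitely, and let $N$ be its number of states. There is a Markovian coupling whose expected meeting time, from any two states at the start of a period, is at most $N^{1/2+o(1)}$.*

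*Proof.* Here $k$ is even. Group the periods in twos. In each group, let the copies move independently except during the last $k/2$ moves, which are plain.

By (5), their difference before these last moves is within distance $o(1)$ of uniform. Also by (5), a fraction $1-o(1)$ of the elements of $V$ are sums of $k$ values of $\xi$. So the difference is such a sum with probability at least $1/2$.

Suppose that $t$ moves remain and that the difference equals $\xi(c_1)+\dots+\xi(c_{2t})$, the representation being chosen by a fixed rule. Give the copies the labels $c$ and $c+c_1+c_2$, with $c$ uniform. If no representation exists, use independent labels. With probability $1/q$, the labels are $c_1$ and $c_2$, and the new difference is a sum of $2t-2$ values of $\xi$.

The copies therefore meet in each group with probability at least $q^{-k/2}/2=N^{-1/2-o(1)}$. A group has $2k+10$ steps, which proves the claim. ∎
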